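# Bounded KM iterations with tame perturbations in $\mathbb R^n$ are asymptotically rigid rotations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Krasnoselski–Mann (KM) theorem of Yang and Zhao allows a nonexpansive operator to be replaced by approximations whose weighted errors are summable. We drop summability in Euclidean space, assuming instead that the approximations form a semialgebraic, or more generally o-minimal, family whose parameter decreases to zero at any speed. Under the usual condition on the relaxation factors, every bounded orbit is, up to a vanishing error, a fixed point plus at most $n/2$ rotations in orthogonal planes. Its cluster set is therefore a point or a flat torus of fixed points. We also characterize the families for which bounded orbits always converge. Among them are those underlying the perturbed CQ algorithm and cyclic projections, whereas the perturbed projection method for a co-coercive variational inequality can circle forever.

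**Key words:** fixed point, nonsummable perturbation, o-minimal structure, maximal monotone operator, variational inequality, split feasibility problem

## 1 Introduction and preliminary

The KM iteration for a *nonexpansive* (*ne*) operator $N$ is often run with approximations of $N$, because constraints are relaxed, functions are smoothed or a regularization is gradually removed. It then reads

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kN_kx^k,\qquad k=0,1,\dots\tag{1.1}$$

We work in $\mathbb R^n$ with the Euclidean norm. There the basic result on (1.1), due to Yang and Zhao, is the following.

**Theorem 1.1** [18] *Let $N$ and $N_k$ be ne, with $N_k\to N$ and $\operatorname{Fix}N\ne\emptyset$. Let $\alpha_k\in(0,1)$ and $\sum\alpha_k(1-\alpha_k)=\infty$. Put $D_\rho(N_k,N)=\sup_{\|x\|\le\rho}\|N_kx-Nx\|$. If*

$$\sum_k\alpha_kD_\rho(N_k,N)<\infty\quad\text{for every }\rho>0,\tag{1.2}$$

*then $\{x^k\}$ converges to a fixed point of $N$.*

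Conditions of the type (1.2) are retained in later versions [13, 17]. They fail already when $\alpha_k=1/2$ and a constraint set is replaced by its $1/k$-neighbourhood. The results known to us that go further, mostly in continuous time, need another integrability condition or a mechanism that selects the limit, such as a strong minimum, a penalty or a Tikhonov term [2, 5, 10]. Some assumption is unavoidable: at any nonsummable rate, every compact connected set can be the cluster set (Remark 2.1).

We replace the assumption on the *speed* of the approximation by one on its *form*. Namely, $N_k=N_{t_k}$, where $t_k\downarrow0$ and $(t,x)\mapsto N_tx$ is tame, for instance semialgebraic. No smoothness, objective function, error bound or uniqueness of solutions is required. Our main result is that the bounded orbits then follow one linear isometric system:

$$x^k=z+\sum_{j=1}^dE_j\big(c_je^{i\theta_j(k)}\big)+o(1).$$

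Here the $E_j$ embed $\mathbb C$ isometrically as mutually orthogonal planes, and only $z$ and the $c_j$ depend on the orbit. Thus slow rigid rotation is the only way in which a bounded orbit can fail to converge. We then determine exactly when it can occur.

For a single contraction semigroup, isometric behaviour on limit sets is classical [11]. That theory rests on invariance under time shifts, and it gives no information here, since $N$ is the identity on the cluster set. Our proof uses two known ideas. One is the finite variation of bounded tame curves, exploited for example in [7, 12]. The other is the duality between invariant measures and auxiliary functions, as in [15]. We combine them to produce measures whose first two moments are invariant up to a summable defect, and we show that such a measure forces linear behaviour along its affine span.

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*. Anything described by a first-order formula in definable data is definable. This covers projections, proximal maps and resolvents.

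The semialgebraic sets form such a structure, and a larger one contains the exponential and all restricted analytic functions [16]. We fix a structure. By [14] it can be enlarged so that the inverse trigonometric functions are definable, and we assume this done.

A *tame family with limit $N$* is a definable map $(t,x)\mapsto N_tx$ on $(0,1]\times\mathbb R^n$ such that each $N_t$ is ne and $N_t\to N$ pointwise as $t\downarrow0$. The convergence is then uniform on bounded sets. We write $t_k\downarrow0$ for a nonincreasing sequence in $(0,1]$ with limit $0$.

**Lemma 1.1** [16] *A definable family of nonempty sets has a definable selection. A definable function $g:(0,1]\to\mathbb R$ is monotone near $0$. In particular, if $g$ is bounded and $t_k\downarrow0$, then $g(0+)$ exists and $\sum|g(t_{k+1})-g(t_k)|<\infty$.*

We also use the following standard fact.

**Lemma 1.2** *If $a_k,b_k,\varepsilon_k\ge0$, $a_{k+1}\le a_k-b_k+\varepsilon_k$ and $\sum\varepsilon_k<\infty$, then $\{a_k\}$ converges and $\sum b_k<\infty$.*

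**Lemma 1.3** *Let $\omega:(0,1]\to\mathbb R^d$ be definable with $\omega(0+)=0$. Let $t_k\downarrow0$ and $\alpha_k\in[0,1]$. Then the cluster set $\Omega$ of $\theta(k)=\sum_{l<k}\alpha_l\omega(t_l)$ in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ is a coset of a closed connected subgroup.*

*Proof.* Ratios of nonzero definable germs at $0$ have limits in $[-\infty,\infty]$. By Gaussian elimination we can therefore write $\omega=\sum_jg_jb_j$ near $0$, where $b_j\in\mathbb R^d$, $g_j>0$, $g_j\to0$ and $g_{j+1}/g_j\to0$. Put $G_j(k)=\sum_{l<k}\alpha_lg_j(t_l)$. There is $q\ge0$ such that $G_j\to\infty$ for $j\le q$ and $G_j$ converges for $j>q$.

Let $H_j$ be the closure of the image of $\operatorname{span}(b_1,\dots,b_j)$ in $\mathbb T^d$, with $H_0=\{0\}$. Then $\Omega$ lies in one coset of $H_q$. It remains to prove by induction that $\Omega+H_j\subset\Omega$ for $j\le q$.

Let $\theta(k_\nu)\to\varphi$ and $\sigma>0$. Let $k'_\nu$ be the first index after $k_\nu$ at which $G_j$ has increased by at least $\sigma$. Between these indices the increment of $G_j$ tends to $\sigma$, and those of $G_{j+1},G_{j+2},\dots$ tend to $0$. Along a subsequence, $\theta(k'_\nu)\to\varphi+\sigma b_j+h$ with $h\in H_{j-1}$. The induction hypothesis gives $\varphi+\sigma b_j\in\Omega$.

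The closure of $\{\sigma b_j:\sigma>0\}$ is a closed subsemigroup of a compact group, hence a group. Since $\Omega$ is closed, $\Omega+H_j\subset\Omega$. □

Section 2 contains the structure theorem and two convergence theorems. Section 3 applies them to the four problems treated in [18], and Section 4 discusses their limits.

## 2 Generalized KM theorems without summable perturbations

In this section $\{N_t\}$ is a tame family with limit $N$. A *schedule* consists of $t_k\downarrow0$ and $\alpha_k\in[0,1]$ with $\sum\alpha_k(1-\alpha_k)=\infty$. Neither sequence needs to be definable.

To treat inexact and variable-step schemes together, let $\Gamma_t$ be the set of triples $(x,y,s)\in\mathbb R^n\times\mathbb R^n\times[0,\infty)$ such that

$$\|y-N_tu\|^2\le\|x-u\|^2+s\quad\text{for all }u\in\mathbb R^n.\tag{2.1}$$

This is the counterpart of the enlargement of a monotone operator [8], and it contains $(x,N_tx,0)$. Taking $u=x$ gives $\|y-N_tx\|\le\sqrt s$. For two triples in $\Gamma_t$, taking $u=(x+x')/2$ gives

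$$\|y-y'\|^2\le\|x-x'\|^2+2s+2s'.\tag{2.2}$$

An *orbit* is a sequence satisfying

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_ky^k+e^k,\qquad(x^k,y^k,s_k)\in\Gamma_{t_k},\tag{2.3}$$

where $\sup s_k<\infty$, $\sum\alpha_ks_k<\infty$ and $\sum\|e^k\|<\infty$. The *exact* orbits, with $s_k=0$ and $e^k=0$, are those of (1.1). Nothing is assumed about the size of $N_{t_k}-N$.

In the proofs, $t$ is small and $k$ is large. The symbol $\varepsilon_k$ denotes a nonnegative summable sequence that may change from line to line.

**Proposition 2.1** *If some ball meets $\operatorname{Fix}N_t$ for all small $t$, then all orbits are bounded. Such a ball exists if $\operatorname{Fix}N$ is nonempty and bounded.*

*Proof.* Take a bounded definable selection $z(t)\in\operatorname{Fix}N_t$. By (2.1),

$$\|x^{k+1}-e^k-z(t_k)\|^2\le\|x^k-z(t_k)\|^2+\alpha_ks_k.$$

By Lemma 1.1, $(1+\|x^k-z(t_k)\|^2)^{1/2}$ increases by at most $\varepsilon_k$ at step $k$. This proves the first assertion.

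Now let $\mathcal B$ be a closed ball with $\operatorname{Fix}N$ in its interior. By Brouwer's theorem and Lemma 1.1 there is a definable $p(t)=P_{\mathcal B}N_tp(t)$. Its limit $p=P_{\mathcal B}Np$ satisfies, for $z\in\operatorname{Fix}N$,

$$\|p-z\|^2+\|Np-p\|^2\le\|Np-z\|^2\le\|p-z\|^2.$$

Thus $p\in\operatorname{Fix}N$. Hence $p(t)$ is interior to $\mathcal B$ for small $t$, and so is fixed by $N_t$. □

**Theorem 2.1** *Fix a tame family and a schedule that has a bounded orbit. There exist an integer $0\le d\le n/2$, real-linear isometries $E_1,\dots,E_d:\mathbb C\to\mathbb R^n$ with mutually orthogonal ranges, and definable functions $\omega_j>0$ with $\omega_j(0+)=0$ and*

$$\theta_j(k):=\sum_{l<k}\alpha_l\omega_j(t_l)\to\infty,$$

*such that the following hold.*

*(i) For every bounded orbit there are $z\in\operatorname{Fix}N$ and $c_1,\dots,c_d\in\mathbb C$ with*

$$x^k=z+\sum_{j=1}^dE_j\big(c_je^{i\theta_j(k)}\big)+o(1).\tag{2.4}$$

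*(ii) The cluster set of every bounded orbit is a point or a flat torus. It lies in $\operatorname{Fix}N$ and has dimension at most $\frac12\dim\operatorname{Fix}N$.*

*(iii) For some bounded orbit, all the $c_j$ are nonzero.*

We prepare the proof with two lemmas. Put $\phi(x)=(x,xx^T)$. Consider random triples $(X_t,Y_t,S_t)\in\Gamma_t$ with a fixed finite number of atoms, whose values and probabilities are bounded definable functions of $t$. Call such a family *balanced* if its defect

$$m(t)=\big\|\mathbb E\big(\phi(Y_t)-\phi(X_t),\,S_t\big)\big\|$$

satisfies $\sum\alpha_km(t_k)<\infty$. Since $m$ is definable and $\sum\alpha_k=\infty$, this implies $m(0+)=0$.

**Lemma 2.1** *Let $K$ be a compact definable set containing all but finitely many terms of an orbit. Then there is a balanced family with $X_t\in K$.*

*Proof.* Let $\mathcal B$ be a closed ball containing all $x^k$ and $y^k$, and choose a definable $p(t)=P_{\mathcal B}N_tp(t)$. With $p_k=p(t_k)$,

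$$\|y^k-p_k\|^2\le\|y^k-N_{t_k}p_k\|^2\le\|x^k-p_k\|^2+s_k.$$

Hence

$$\|x^{k+1}-p_{k+1}\|^2\le\|x^k-p_k\|^2-\alpha_k(1-\alpha_k)\|x^k-y^k\|^2+\varepsilon_k,$$

and $\sum\alpha_k(1-\alpha_k)\|x^k-y^k\|^2<\infty$. The identity

$$\phi((1-\alpha)x+\alpha y)=(1-\alpha)\phi(x)+\alpha\phi(y)-\alpha(1-\alpha)\big(0,(x-y)(x-y)^T\big)$$

now gives

$$\big\|\phi(x^{k+1})-\phi(x^k)-\alpha_k(\phi(y^k)-\phi(x^k))\big\|\le\varepsilon_k.\tag{2.5}$$

Consider the nonempty compact set

$$Z_t=\{(\phi(y)-\phi(x),s):(x,y,s)\in\Gamma_t,\ x\in K,\ s\le\sup_ks_k\}.$$

Let $q(t)$ be the point of least norm in its convex hull, and put $m(t)=\|q(t)\|$. By Carathéodory's theorem and Lemma 1.1, $q(t)$ is definable and equals $\mathbb E(\phi(Y_t)-\phi(X_t),S_t)$ for a definable family with a fixed number of atoms and $X_t\in K$.

Write $q(t)/m(t)=(h(t),h_0(t))$, taking this vector to be $0$ if $m(t)=0$. Its inner product with any point of $Z_t$ is at least $m(t)$. Applying this to the orbit and using (2.5), we obtain

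$$\alpha_km(t_k)\le\langle h(t_k),\phi(x^{k+1})-\phi(x^k)\rangle+\varepsilon_k.$$

The function $h$ is bounded and definable, so $\sum\|h(t_{k+1})-h(t_k)\|<\infty$. Summation by parts shows that the right side has bounded partial sums. Thus the family is balanced. □

For a balanced family, let $p(t)=\mathbb EX_t$, let $A(t)$ be the covariance matrix of $X_t$, and let $W$ be the range of $A(0+)$. Let $W_t$ be the sum of the eigenspaces of $A(t)$ whose eigenvalues do not tend to $0$. Then $W_t$ is definable and tends to $W$.

**Lemma 2.2** *For a balanced family and small $t$, the space $W_t$ splits definably into orthogonal lines and planes with the following property. Let $\Pi_j(t):\mathbb R^n\to\mathbb C$ be the projection onto the $j$th block, followed by a suitable definable isometry onto $\mathbb R$ or $\mathbb C$. There are definable angles $\omega_j(t)\in[0,\pi]$, equal to $0$ or $\pi$ on the lines, such that for each $\rho$ and some constants $\kappa,\kappa_0>0$,*

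$$\big|\Pi_j(y-p)-e^{i\omega_j}\Pi_j(x-p)\big|\le\kappa L,\tag{2.6}$$

$$L:=\|x-p\|^2-\|y-p\|^2+2s+\kappa_0m\ \ge0,$$

*whenever $(x,y,s)\in\Gamma_t$, $\|x\|\le\rho$ and $s\le\rho$. Here $p,m,\Pi_j,\omega_j$ are evaluated at $t$.*

*Proof.* Enlarge $\rho$ so that the atoms of the family satisfy these bounds. All implied constants below are independent of $t$ and of the triple. Put

$$U=X_t-p,\qquad V=Y_t-p,\qquad\xi=x-p,\qquad\eta=y-p.$$

Then $\mathbb EU=0$, $\mathbb EV=O(m)$, $\mathbb EUU^T=A$ and $\mathbb EVV^T=A+O(m)$. Also put

$$\ell=\|\xi\|^2-\|\eta\|^2+2s,\qquad\Lambda=\|U\|^2-\|V\|^2+2S_t.$$

By (2.2),

$$D:=\ell+\Lambda+2\big(\langle\eta,V\rangle-\langle\xi,U\rangle\big)\ge0.$$

We have $\mathbb E\Lambda=O(m)$ and $\mathbb ED=\ell+O(m)$. Choose $\kappa_0$ so that $L=\ell+\kappa_0m\ge\mathbb ED+m$. Then $L\ge0$, and $m$, $|\ell|$ and $\mathbb ED$ are all $O(L)$.

Applied to the atoms, the inequality $L\ge0$ gives $\Lambda\ge-\kappa_0m$, so $\mathbb E|\Lambda|=O(m)$. Since $D\ge0$, it follows that

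$$\mathbb E\big|\langle\eta,V\rangle-\langle\xi,U\rangle\big|=O(L).$$

Put $B=\mathbb EVU^T$. Multiplying $\langle\eta,V\rangle-\langle\xi,U\rangle$ by the bounded vectors $V$ and $U$ and taking expectations gives

$$A\eta=B\xi+O(L),\qquad B^T\eta=A\xi+O(L).\tag{2.7}$$

Apply (2.7) to the atoms, multiply on the right by $U^T$ and take expectations. The mean of $L$ over the atoms is $O(m)$, so

$$AB=BA+O(m),\qquad B^TB=A^2+O(m).\tag{2.8}$$

Let $P$ be the projection onto $W_t$. Let $A^+$ be the inverse of $A$ on $W_t$, extended by zero on $W_t^\perp$. The eigenvalues of $A$ on $W_t$ stay away from $0$ and the others tend to $0$. Hence $P$ and $A^+$ have the form $f(A)$ for fixed Lipschitz functions $f$.

In an eigenbasis of $A$, with eigenvalues $a_l$, the first relation in (2.8) reads $(a_l-a_j)B_{lj}=O(m)$. So $P$ and $A^+$ commute with $B$ up to $O(m)$. For $M_0=A^+BP$, relations (2.7) and (2.8) yield

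$$P\eta=M_0\xi+O(L),\qquad M_0^TM_0=A^+B^TBA^++O(m)=P+O(m).$$

Since $m\to0$, the orthogonal factor $M$ in the polar decomposition of $M_0:W_t\to W_t$ satisfies $M=M_0+O(m)$. Therefore $P\eta=MP\xi+O(L)$.

Finally, put $M$ in real normal form. The numbers of lines and planes are definable functions of $t$, hence constant near $0$. The frames and angles can be selected definably by Lemma 1.1. This proves (2.6). □

*Proof of Theorem 2.1.* Balanced families exist by Lemma 2.1. Choose one for which $\dim W$ is largest, and apply Lemma 2.2. This choice does not depend on an orbit.

Let $\{x^k\}$ be any bounded orbit. Put $\xi^k=x^k-p(t_k)$ and $\zeta_j^k=\Pi_j(t_k)\xi^k$, and let $L_k$ be the value of $L$ at $(x^k,y^k,s_k)$. Convexity of the squared norm and Lemma 1.1 give

$$\|\xi^{k+1}\|^2\le\|\xi^k\|^2-\alpha_kL_k+\varepsilon_k.\tag{2.9}$$

Thus $\|\xi^k\|$ converges and $\sum\alpha_kL_k<\infty$. By (2.6) and the finite variation of $p$ and $\Pi_j$,

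$$|\zeta_j^{k+1}-\lambda_{jk}\zeta_j^k|\le\kappa\alpha_kL_k+\varepsilon_k,\qquad\lambda_{jk}=1-\alpha_k+\alpha_ke^{i\omega_j(t_k)}.\tag{2.10}$$

The right side is summable. There are two cases.

If $\sum\alpha_k(1-\alpha_k)\omega_j(t_k)^2=\infty$, then $\zeta_j^k\to0$. This follows from Lemma 1.2 and

$$|\lambda_{jk}|^2=1-4\alpha_k(1-\alpha_k)\sin^2(\omega_j(t_k)/2).$$

If the series converges, then $\omega_j(0+)=0$. The error bound for linear interpolation gives

$$|\lambda_{jk}-e^{i\alpha_k\omega_j(t_k)}|\le\tfrac12\alpha_k(1-\alpha_k)\omega_j(t_k)^2.$$

Hence $e^{-i\theta_j(k)}\zeta_j^k$ converges, say to $c_j$. If $\theta_j(k)$ is bounded, $\zeta_j^k$ itself converges.

Number as $1,\dots,d$ the blocks of the second case with $\theta_j(k)\to\infty$. They are planes, and we put $E_j=\Pi_j(0+)^T$. The components in all other blocks converge.

It remains to treat the component orthogonal to $W$. Put $\mathcal A=p(0+)+W$. Then

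$$\operatorname{dist}(x^k,\mathcal A)^2=\|\xi^k\|^2-\sum_{\text{all }j}|\zeta_j^k|^2+o(1),$$

so the distance has a limit $\delta$. Suppose $\delta>0$. Lemma 2.1 gives a second balanced family with $X_t$ in

$$K=\{x:\|x\|\le\sup_k\|x^k\|,\ \operatorname{dist}(x,\mathcal A)\ge\delta/2\}.$$

The equal mixture of the two families is balanced. As $t\downarrow0$, all atoms and probabilities converge. The limiting law of $X_t$ in the first family has a support with affine hull $\mathcal A$. The limiting law for the mixture charges that support and also a point of $K$. Its covariance therefore has rank greater than $\dim W$, contrary to our choice. So $\delta=0$, and (2.4) holds for some $z\in\mathbb R^n$.

Next let $x^{k_\nu}\to\bar x$. Choose $k'_\nu$ such that $a_\nu=\sum_{k_\nu\le l<k'_\nu}\alpha_l\in[1,2]$. Since $\omega_j(0+)=0$, formula (2.4) shows that $x^l\to\bar x$ uniformly for $k_\nu\le l\le k'_\nu$. On these windows $\sum\alpha_l\sqrt{s_l}\to0$ by the Cauchy–Schwarz inequality. Summing (2.3) over a window gives $a_\nu(N\bar x-\bar x)\to0$. Thus $\bar x\in\operatorname{Fix}N$.

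By Lemma 1.3, the cluster set is

$$\Big\{z+\sum_jE_j(c_je^{i\varphi_j}):\varphi\in\varphi^*+H\Big\}$$

for a closed connected subgroup $H$ of $\mathbb T^d$. This is the orbit of a point under a torus of isometries, hence a point or a flat torus.

Each character $e^{i\varphi_j}$ is nontrivial on $H$, because $\theta_j(k)\to\infty$ with vanishing increments. So $z$ is the Haar mean of the cluster set, and it belongs to the closed convex set $\operatorname{Fix}N$.

If the torus has dimension $q$, then $q$ of the characters with $c_j\ne0$ are independent on $H$. These characters, their inverses and $1$ are linearly independent functions. They correspond to restrictions of affine functions to the torus, whose affine hull therefore has dimension at least $2q$. This proves (i) and (ii).

For (iii), start the exact iteration at an index $k_0$ from $\xi^{k_0}=\sum_{j\le d}\Pi_j(t_{k_0})^Tr$, where $r>0$. This is an orbit, since finitely many $e^k$ are arbitrary. As long as $\|\xi^k\|\le1$, inequality (2.9) and

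$$|\zeta_j^{k+1}|\ge|\zeta_j^k|-\kappa\alpha_kL_k-\varepsilon_k\qquad(j\le d)$$

hold with $\kappa$ and $\{\varepsilon_k\}$ independent of $r$ and $k_0$. Take $r$ small, and then $k_0$ with $\sum_{k\ge k_0}\varepsilon_k\le r^2$. By induction,

$$\|\xi^k\|^2+\sum_{k_0\le l<k}\alpha_lL_l\le(d+1)r^2\le1.$$

Hence $|c_j|\ge r-\kappa(d+1)r^2-r^2>0$. □

**Remark 2.1.** The dimension bound is attained. On $\mathbb C^d$, let $N_t$ multiply the $j$th coordinate by $(1+ib_jt)/(1-ib_jt)$, and take $\alpha_k=1/2$ and $t_k=1/(k+1)$. Then $x_j^k=c_je^{ib_j\log k}+o(1)$, with $c_j\ne0$ if $x_j^0\ne0$. For rationally independent real $b_j$ the cluster set is a $d$-torus.

Tameness cannot be replaced by a rate. Let $\Omega\ne\emptyset$ be compact and connected, and let $\delta_k\in(0,1]$ satisfy $\delta_k\to0$ and $\sum\delta_k=\infty$. By following finer and finer polygonal chains through $\Omega$, we get a sequence with cluster set $\Omega$ and $\|x^{k+1}-x^k\|\le\delta_k/2$. It satisfies (1.1) with $\alpha_k=1/2$ and

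$$N_kx=(1-\delta_k)x+\delta_kx^k+2(x^{k+1}-x^k).$$

These operators are ne, and $D_\rho(N_k,I)=O(\delta_k)$.

We now decide when rotation can occur. Say that the family has an *eddy* if there are a constant $\kappa>0$ and a sequence of data $(t,p,\Pi,\omega,\delta)$ with the following properties. Along the sequence $t\to0$, the points $p$ are bounded, $0<\omega\to0$ and $0\le\delta/\omega\to0$. Each $\Pi^T:\mathbb C\to\mathbb R^n$ is a real-linear isometry, and for $\|x-p\|\le1$,

$$\big|\Pi(N_tx-p)-e^{i\omega}\Pi(x-p)\big|\le\kappa\big(\|x-p\|^2-\|N_tx-p\|^2+\delta\big).\tag{2.11}$$

A *frozen run* is a finite sequence $u^{l+1}=\frac12(u^l+N_tu^l)$ with $t$ fixed. It makes $J$ *jumps of size $\epsilon$* if there are $l_0<\dots<l_J$ with $\|u^{l_{j+1}}-u^{l_j}\|\ge\epsilon$ for $0\le j<J$.

**Theorem 2.2** *For a tame family the following are equivalent.*

*(a) For every schedule, every bounded orbit converges to a fixed point of $N$.*

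*(b) For all $\rho,\epsilon>0$, the number of jumps of size $\epsilon$ made by frozen runs in the ball $\{\|u\|\le\rho\}$ is bounded uniformly for small $t$.*

*(c) The family has no eddy.*

*Proof.* (a)⇒(b). Suppose (b) fails. Then there are frozen runs in a fixed ball, with parameters $\tau_\nu\downarrow0$, whose numbers of jumps of size $\epsilon$ tend to infinity. By compactness, two of the points marking the jumps are at a distance tending to $0$. So we obtain runs from $a_\nu$ to $b_\nu$, with $\|a_\nu-b_\nu\|\to0$, each containing a jump.

Pass to a subsequence with $\sum\|b_\nu-a_{\nu+1}\|<\epsilon/4$. Take $\alpha_k=1/2$, and let $t_k=\tau_\nu$ for the duration of the $\nu$th run. By nonexpansiveness, the exact orbit from $a_1$ stays within $\epsilon/4$ of the successive runs. It is bounded and does not converge.

(b)⇒(c). Suppose there is an eddy, and put $r=\min\{1/2,1/(8\kappa)\}$. Start a frozen run at $u^0=p+\Pi^Tr$, and let $L_l$ be the bracket on the right of (2.11) at $u^l$. Induction shows that, while $l\delta\le2r^2$,

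$$\|u^l-p\|^2+\tfrac12\sum_{j<l}L_j\le r^2+\tfrac12l\delta\le2r^2,$$

with every $L_j\ge0$. For $\lambda=(1+e^{i\omega})/2=e^{i\omega/2}\cos(\omega/2)$, inequality (2.11) then gives

$$|\Pi(u^l-p)-\lambda^lr|\le2\kappa r^2\le r/4.$$

Fix $J$ and put $l_j=\lfloor2\pi j/\omega\rfloor$ for $0\le j\le J$. Along the eddy, $l_j\delta\to0$ and $\lambda^{l_j}\to(-1)^j$. So the runs eventually make $J$ jumps of size $r$ in a fixed ball, contrary to (b).

(c)⇒(a). If a bounded orbit does not converge, then $d\ge1$ in Theorem 2.1. Since $\sum\alpha_km(t_k)<\infty$ and $\sum\alpha_k\omega_1(t_k)=\infty$, we have $m(t_k)/\omega_1(t_k)\to0$ along a subsequence. Inequality (2.6), with $y=N_tx$ and $s=0$, then defines an eddy. So every bounded orbit converges, and its limit is in $\operatorname{Fix}N$ by Theorem 2.1. □

**Remark 2.2.** Condition (b) involves only iterations with a fixed operator. In particular, a bound on the length of their trajectories, uniform for small $t$ on each ball, gives convergence of bounded orbits under every schedule.

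The next theorem verifies the criterion for a large class. For $\beta\in(0,2)$, a *$\beta$-gradient step* is an operator $I-\nabla g$, where $g$ is convex and $\nabla g$ is $\beta$-Lipschitz. Projections onto closed convex sets and proximal maps are $1$-gradient steps.

**Theorem 2.3** *Let $\{N_t\}$ be a tame family. Suppose each $N_t$ is built from $\beta$-gradient steps by at most $q$ compositions and convex combinations, with $\beta<2$ and $q$ independent of $t$. Let $t_k\downarrow0$, $\alpha_k\in[0,1]$, $\sum\alpha_k=\infty$ and $\sum\|e^k\|<\infty$. Then every bounded sequence satisfying*

$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kN_{t_k}x^k+e^k$$

*converges to a fixed point of $N$.*

*Proof.* For an operator $F$ put

$$\Delta(a,b)=\|a-b\|^2-\|Fa-Fb\|^2,$$

$$R(a,b,c)=\langle Fa-Fc,b-c\rangle-\langle Fb-Fc,a-c\rangle.$$

Call $F$ *$K$-sectorial* if, for all $a,b,c$,

$$\|(I-F)a-(I-F)b\|^2\le K\Delta(a,b),\qquad|R(a,b,c)|\le K\big(\Delta(a,b)+\Delta(b,c)+\Delta(c,a)\big).\tag{2.12}$$

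This is a discrete form of angle-boundedness [6]. Its linear analogue for products of projections is the Stolz condition used in [3].

*Gradient steps.* Let $F=I-v$ with $v=\nabla g$. By the Baillon–Haddad theorem [6], $\langle va-vb,a-b\rangle\ge\|va-vb\|^2/\beta$. Hence

$$\|va-vb\|^2\le\frac{\beta\,\Delta(a,b)}{2-\beta},\qquad\langle va-vb,a-b\rangle\le\frac{\Delta(a,b)}{2-\beta}.$$

By convexity, the sum $\langle va,a-b\rangle+\langle vb,b-c\rangle+\langle vc,c-a\rangle$ is nonnegative, and so is the sum with the opposite orientation. Their difference is $R(a,b,c)$. Their sum is the total of $\langle va-vb,a-b\rangle$ over the three pairs. So $F$ is $2/(2-\beta)$-sectorial.

*Combinations.* Convex combinations preserve (2.12), by convexity of the squared norm. Let $F=F_2F_1$ with both factors $K$-sectorial. Then $\Delta$ is the sum of the corresponding quantities for the factors, the second being evaluated at the images under $F_1$. Put

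$$a_0=a-c,\qquad a_1=F_1a-F_1c,\qquad a_2=Fa-Fc,$$

and define $b_0,b_1,b_2$ likewise. With the same convention for $R_1$ and $R_2$,

$$R=R_1+R_2+\langle a_2-a_1,b_0-b_1\rangle-\langle b_2-b_1,a_0-a_1\rangle.$$

The last two terms together are at most $\frac K2(\Delta(a,c)+\Delta(b,c))$ in absolute value. Also $\|a_0-a_2\|^2\le2K\Delta(a,c)$. Thus $F$ is $2K$-sectorial, and all the $N_t$ are $K$-sectorial with one constant $K$.

*Rescaling.* Put $\sigma=1+1/(2K)$ and $N'_t=I+\sigma(N_t-I)$. For this operator $R'=\sigma R$ and $\Delta'\ge\sigma\Delta/2$. So $N'_t$ is ne and satisfies the second inequality of (2.12) with constant $2K$. Our sequence is an orbit of $\{N'_t\}$ for the schedule $(t_k,\alpha_k/\sigma)$. By Theorem 2.2 it suffices to exclude an eddy of $\{N'_t\}$.

*Absence of eddies.* Suppose (2.11) holds for $N'_t$, and put $r=\min\{1,1/(4\kappa)\}$. For $x=p+\Pi^T\zeta$ with $|\zeta|\le r$, let $\eta=\Pi(N'_tx-p)$ and let $L$ be the bracket in (2.11). Then

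$$L\le|\zeta|^2-|\eta|^2+\delta\le2r|\eta-e^{i\omega}\zeta|+\delta\le L/2+\delta.$$

Hence $\eta=e^{i\omega}\zeta+O(\delta)$. At the three points $\zeta=r,\ ir,\ 0$, all the $\Delta'$ are $O(\delta)$, while $R'=2r^2\sin\omega+O(\delta)$. This contradicts the bound on $R'$, since $\delta=o(\omega)$. □

## 3 Applications

### 3.1 Algorithms for maximal monotone operators

Let $A_t$ be maximal monotone on $\mathbb R^n$, and let $f_t$ be $\nu$-co-coercive, that is,

$$\langle f_tx-f_ty,x-y\rangle\ge\nu\|f_tx-f_ty\|^2.$$

Assume that both families are definable and that $T_t=A_t+f_t$ converges in the graph sense to a maximal monotone operator $T$. This means that the resolvents converge pointwise [1]. Consider

$$x^{k+1}=x^k+\rho_k(w^k-x^k)+e^k,\qquad w^k=(I+\gamma_kA_{t_k})^{-1}(x^k-\gamma_kf_{t_k}x^k).\tag{3.1}$$

This scheme is at once variable-step, inexact and perturbed. For $f_t=0$ it is the relaxed proximal point algorithm, and we then read $1/\nu$ as $0$.

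**Proposition 3.1** *Suppose that some ball meets $T_t^{-1}(0)$ for all small $t$, as is the case if $T^{-1}(0)$ is nonempty and bounded. Let $t_k\downarrow0$, $\sum\|e^k\|<\infty$, $0<\inf\gamma_k\le\sup\gamma_k<\infty$ and $\sum\rho_k=\infty$. Assume that $0\le\rho_k\le2-\gamma_k/(2\nu)-\epsilon$ for some $\epsilon>0$.*

*Then the sequence (3.1) has the form (2.4), with $\theta_j(k)=\sum_{l<k}\rho_l\gamma_l\omega_j(t_l)$. Its cluster set is a point or a flat torus in $T^{-1}(0)$. If $\dim T^{-1}(0)\le1$, it converges.*

*Proof.* Drop the indices and put $v=(x-w)/\gamma$. If $q\in T_tu'$, monotonicity and co-coercivity give

$$\langle v-q,w-u'\rangle\ge\langle f_tx-f_tu',w-u'\rangle\ge-\frac{\gamma^2}{4\nu}\|v\|^2.\tag{3.2}$$

Take $q=0$ and $u'=z(t)$, a bounded definable zero of $T_t$. We get $\langle v,x-z(t)\rangle\ge\gamma(1-\gamma/(4\nu))\|v\|^2$, and so

$$\|x-\rho\gamma v-z(t)\|^2\le\|x-z(t)\|^2-\epsilon\rho\gamma^2\|v\|^2.$$

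By Lemmas 1.1 and 1.2, $\{x^k\}$ and $\{v^k\}$ are bounded and $\sum\rho_k\|v^k\|^2<\infty$.

Put $\mu=4\sup\gamma_k$, $N_t=(I+\mu T_t)^{-1}$, $\alpha_k=\rho_k\gamma_k/\mu\le1/2$ and $y=x-\mu v$. Given $u$, let $u'=N_tu$ and $q=(u-u')/\mu$. Then

$$\|x-u\|^2-\|y-u'\|^2=2\mu\langle v-q,w-u'\rangle+\|\gamma v-\mu q\|^2-(\mu-\gamma)^2\|v\|^2.$$

By (3.2), condition (2.1) holds with $s_k$ a fixed multiple of $\|v^k\|^2$. So (3.1) is a bounded orbit. Apply Theorem 2.1 and absorb the factor $1/\mu$ into the $\omega_j$. □

### 3.2 The variational inequality problem

When $A_t$ is the normal cone of a convex set $C_t$, scheme (3.1) is the perturbed projection method of [18]. Rotation can occur here even though $f$ is not perturbed. On $\mathbb C\times\mathbb R$ let

$$f(w,s)=\Big(\frac{s^4+is^3}{25}\,w,\ s\Big),\qquad C_t=\{|w|\le1,\ t\le s\le1\}.$$

At points of $C_0$, for $h=(a,b)$ and $Q=s^4|a|^2/25+b^2$, differentiation gives

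$$\langle Df\,h,h\rangle\ge Q-\tfrac15s^2|a||b|\ge\tfrac12Q,\qquad\|Df\,h\|^2\le2Q.$$

Integrating along segments shows that $f$ is $\frac14$-co-coercive on $C_0$.

Run $x^{k+1}=P_{C_{t_k}}(x^k-\frac14f(x^k))$ from $x^0=(1,1)$, with $t_k=(k+2)^{-1/3}$. By induction, $x^k=(w_k,s_k)$ satisfies

$$s_k=(k+1)^{-1/3},\qquad w_{k+1}=\Big(1-\frac{s_k^4+is_k^3}{100}\Big)w_k.$$

Since $\sum s_k^4<\infty$ and $\sum s_k^3=\infty$, the modulus of $w_k$ has a positive limit, while its argument diverges with vanishing increments. The cluster set is a circle of solutions of the limit problem. This happens although each perturbed problem has the unique solution $(0,t)$.

### 3.3 The split feasibility problem

Let $C_t$ and $Q_t$ be definable families of nonempty closed convex sets that Mosco-converge to nonempty sets $C$ and $Q$. Their projections then converge pointwise [1]. Let $A\ne0$ be a matrix and $0<\gamma<2/\|A\|^2$. The perturbed CQ algorithm [9, 18] is

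$$x^{k+1}=(1-\alpha_k)x^k+\alpha_kP_{C_{t_k}}\big(x^k-\gamma A^T(I-P_{Q_{t_k}})Ax^k\big).\tag{3.3}$$

Its operator is the composition of a $1$-gradient step and a $\gamma\|A\|^2$-gradient step. The fixed points of the limit operator are the minimizers of $\operatorname{dist}(Ax,Q)$ over $C$.

Suppose that these minimizers form a nonempty bounded set. By Proposition 2.1 and Theorem 2.3, (3.3) converges to one of them whenever $t_k\downarrow0$, $\alpha_k\in[0,1]$ and $\sum\alpha_k=\infty$. The limit solves the split feasibility problem if that problem is consistent. In this setting the summability condition on the sets in [18] can be deleted.

### 3.4 The convex feasibility problem

Let $C_{1,t},\dots,C_{r,t}$ be definable families of nonempty closed convex sets with nonempty Mosco limits, one of which is bounded. Take

$$N_t=\sum_j\lambda_jP_{C_{j,t}}\quad\Big(\lambda_j>0,\ \sum_j\lambda_j=1\Big)\qquad\text{or}\qquad N_t=P_{C_{r,t}}\cdots P_{C_{1,t}}.$$

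In both cases $\operatorname{Fix}N$ is nonempty and bounded. In the first it is the set of minimizers of a coercive function, and in the second $N$ has bounded range. So under the parameter conditions of Theorem 2.3 the iteration converges to a fixed point of $N$, whether or not the sets intersect. Theorem 2.3 needs no objective function, which matters in the cyclic case: for $r\ge3$ the limit cycles have no general variational characterization [4].

## 4 Further discussions

For bounded orbits of tame families, Theorems 2.1 and 2.2 describe what is lost when (1.2) is dropped and when nothing is lost. The restriction to one decreasing parameter matters, since the operators in the second example of Remark 2.1 come from a semialgebraic family with several parameters.

Our proof gives no rate for the term $o(1)$ in (2.4). It uses finite dimension, and it uses the Euclidean norm through the fact that mean squared distances depend only on the first two moments. We do not know whether the torus theorem holds for other norms on $\mathbb R^n$.
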